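# Efficient Recovery of Fourier-Sparse Signals Under Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with few Fourier terms can be learned from few queries when the noise has small energy, or when outliers occur at random locations. For adversarially located outliers, Chen and De showed that few samples still suffice if the coefficients are *granular*, but their guarantee is not a computational one. We give algorithms that recover every granular signal exactly, for any fixed outlier fraction below $1/2$ and with inverse polynomial noise on the other samples. Nothing is assumed about the arrangement of the frequencies, and the exponent of the tolerated noise is optimal. For $k$ terms with polynomially bounded integer coefficients and bandwidth $F$, a randomized algorithm takes time $k^{O(\log\log F)}$, a deterministic one takes time $\mathrm{poly}(F)$, and a quantum one takes time $\mathrm{poly}(k,\log F)$. Two examples illustrate the difficulty of the problem and the sharpness of the result.

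## I. Introduction

Learning a function with a sparse Fourier spectrum is a basic task in learning theory and signal processing. A signal with $k$ frequencies in $[-F,F]$ can be learned in time $\mathrm{poly}(k,\log F)$ when the noise is small in the mean square sense [1]–[4]. These guarantees do not give exact recovery when some values are grossly wrong. The classical remedies, *least absolute deviation* (LAD) fitting [5] and error-correcting variants of Prony's method [6], tolerate an outlier fraction of order $1/k$ for general spectra. Over finite fields, a constant fraction can be tolerated in the information-theoretic sense [7]. Robust fitting algorithms for dense polynomials [8], [9] take time polynomial in the degree, and reach the fraction $1/2$ for randomly located outliers.

The closest work is that of Chen and De [10]. They gave efficient algorithms for sparse signals with any fraction $\rho<1/2$ of *random* outliers. For a constant fraction of *adversarial* outliers on the circle, they showed that few samples suffice when the coefficients lie on a grid, and that some such granularity is necessary. This leaves the computational problem open, since testing all candidate signals takes time exponential in $k$. In this paper we show that such a search can be avoided for every $\rho<1/2$, at the optimal noise exponent. We reduce recovery to computing the prediction error matrix of a $2\times2$ spectral density, and we approximate this matrix without reading the whole density. The resulting time is polynomial in $k$ and $\log F$ with quantum queries. With classical queries it falls short of this by a factor $\log\log F$ in the exponent.

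Section II states the problem, and Section III proves the main results. Section IV contains two examples, and Section V concludes.

## II. SPARSE FOURIER RECOVERY WITH ADVERSARIAL OUTLIERS

Write $z=e^{2\pi it}$ for $t\in\mathbb R/\mathbb Z$. The unknown signal is
$$
f(t)=\sum_{\xi=-F}^{F}a_\xi z^\xi ,
$$
where the integer $F\ge1$ is known and may be very large. The learner has query access to a table
$$
(t_n,y_n),\qquad t_n\in[n/N,(n+1)/N),\qquad n=0,\dots,N-1 .
$$
Equispaced points are a special case. The index $n$ is an *inlier* if $|y_n-f(t_n)|\le\varepsilon$, and an *outlier* otherwise.

An adversary who knows $f$ and the algorithm fixes the table before any query is made. The locations and values of the outliers are arbitrary, and so is the bounded noise on the inliers. The goal is to output all nonzero terms of $f$ exactly.

For classical algorithms we count look-ups, elementary operations on real numbers and draws of uniform random numbers. A quantum algorithm may query the table in superposition, with entries given to $O(\log N)$ bits.

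## III. MAIN RESULTS

Fix constants $0<\rho<1/2$ and $\theta>1/(1-2\rho)$. Constants in $O(\cdot)$ may depend on these two numbers. We work under two assumptions, in which $\eta>0$ is known.

*Assumption 1*: Every $a_\xi$ lies in $\eta(\mathbb Z+i\mathbb Z)$, and $\sum_\xi|a_\xi|^2\le1$.

*Assumption 2*: With $\varepsilon=\eta^\theta$, at most $\rho N$ indices are outliers, and $N\ge80F/(\eta\varepsilon)$.

**Remark 1**: Assumption 1 is a granularity condition of the kind used in [10]. It implies that $f$ has at most $\eta^{-2}$ terms, so $1/\eta$ also measures sparsity. The smallest table allowed by Assumption 2 has $\log N=O(\log(F/\eta))$.

We write $\langle h\rangle=\int_0^1h(t)\,dt$. An integrable function is called *analytic* if it has no negative frequencies. It then extends to the unit disc by the Poisson integral, and $\langle h\rangle$ is its value at the centre. Let $H^2$ be the space of square integrable analytic functions with values in $\mathbb C^2$. We use three standard facts about scalar functions [11, Ch. 17].

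- The product of two square integrable analytic functions is analytic, and its mean is the product of their means.
- (Jensen's inequality) If $h$ is analytic, then $\log|\langle h\rangle|\le\langle\log|h|\rangle$.
- (Outer functions) If $p$ lies between two positive constants, there is a bounded analytic $w$ with $\langle w\rangle=1$ and $|w|^2=e^{\langle\log p\rangle}/p$.

*Theorem 1*: There is $\eta_0=\eta_0(\rho,\theta)>0$ such that, if $\eta\le\eta_0$ and Assumptions 1 and 2 hold, then $f$ can be recovered exactly

1. by a randomized algorithm, with probability at least $0.9$, in time $(1/\eta)^{O(\log\log N)}$;
2. by a deterministic algorithm in time $N^{O(1)}$;
3. by a quantum algorithm, with probability at least $0.9$, in time $(\eta^{-1}\log N)^{O(1)}$.

*Proof*: Put $\gamma=(1-2\rho-1/\theta)/4>0$. Choose $\eta_0$ so that $\varepsilon^{-2\gamma}>10^4$ whenever $\eta\le\eta_0$. Steps 1–3 reduce recovery to estimating the minimum of a quadratic form. Steps 4 and 5 give the randomized estimate, and Step 6 gives the other two.

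*Step 1: A quadratic problem.* Let $M(t)$ be a Hermitian $2\times2$ matrix function with $\varepsilon^2I\preceq M\preceq I$. For $u\in H^2$, define the cost $\mathcal E(u)=\langle u^*Mu\rangle$.

Let $P$ be the orthogonal projection onto $H^2$, let $T$ be the operator $u\mapsto P(Mu)$ on $H^2$, and let $\iota:\mathbb C^2\to H^2$ be the inclusion of constants. The spectrum of $T$ lies in $[\varepsilon^2,1]$. Minimizing a positive quadratic form under a linear constraint gives
$$
\min_{u\in H^2,\ \langle u\rangle=v}\mathcal E(u)=v^*Gv,\qquad G=(\iota^*T^{-1}\iota)^{-1}. \tag{1}
$$
In particular $\varepsilon^2I\preceq G\preceq I$. We set $e_1=(1,0)^\top$ and $Q=e_1^*Ge_1$.

For $u,u'\in H^2$, Hadamard's inequality gives pointwise
$$
|\det(u,u')|^2\det M\le(u^*Mu)(u'^*Mu').
$$
Take logarithms and integrate. Jensen's inequality on the left, and concavity of the logarithm on the right, yield
$$
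\big|\det(\langle u\rangle,\langle u'\rangle)\big|^2\,e^{\langle\log\det M\rangle}\le\mathcal E(u)\,\mathcal E(u'). \tag{2}
$$
Applying (2) to the minimizers in (1) for two orthonormal eigenvectors of $G$, we obtain
$$
\det G\ge e^{\langle\log\det M\rangle}. \tag{3}
$$

*Step 2: A test for the lowest frequency.* Let $g$ be a known trigonometric polynomial with frequencies in $[-F,F]$, coefficients in $\eta(\mathbb Z+i\mathbb Z)$, and $\|f-g\|_2\le2$. Let $m$ be an integer with $|m|\le F+1$. Define the residual and its observed values by
$$
r=z^{-m}(f-g),\qquad s_n=e^{-2\pi imt_n}\big(y_n-g(t_n)\big).
$$
The frequencies of $r$ lie in $[-3F,3F]$, and the moduli of its coefficients sum to at most $4/\eta$. Hence $|r'|\le24\pi F/\eta\le N\varepsilon$. For an inlier $n$, it follows that $|s_n-r(t)|\le2\varepsilon$ on the whole cell $[n/N,(n+1)/N)$.

For $s\in\mathbb C$, define a Hermitian matrix $W(s)$ by
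$$
v^*W(s)v=\varepsilon^2|v|^2+(1-\varepsilon^2)\frac{|sv_1-v_2|^2}{1+|s|^2}.
$$
Its eigenvalues are $\varepsilon^2$ and $1$, however large $s$ is.

Let $M=W(s_n)$ on the first $1-\gamma$ fraction of cell $n$. On the rest of the cell, interpolate linearly to $W(s_{n+1})$, with indices modulo $N$. The eigenvalues of $M$ lie in $[\varepsilon^2,1]$ and sum to $1+\varepsilon^2$, so
$$
\det M\ge\varepsilon^2,\qquad \|M(t)-M(t')\|_{\rm op}\le(N/\gamma)|t-t'|. \tag{4}
$$
Evaluating $M$ at one point takes two look-ups and $O(\eta^{-2})$ operations.

Let $x=(1,r)^\top$ and $p=x^*Mx$. We have $\varepsilon^2\le p\le1+|r|^2$ everywhere. On the constant parts of the inlier cells, which have total measure at least $1-\rho-\gamma$, we have $p\le5\varepsilon^2(1+|r|^2)$. Therefore
$$
e^{\langle\log p\rangle}\le5\varepsilon^{2(1-\rho-\gamma)}e^{\langle\log(1+|r|^2)\rangle}\overset{(a)}{\le}25\,\varepsilon^{2(1-\rho-\gamma)}=:A,
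$$
where (a) uses concavity and $\|r\|_2\le2$. The outer function $w$ associated with $p$ thus satisfies $\langle|w|^2p\rangle\le A$. There are two cases.

Suppose first that all frequencies of $f-g$ exceed $m$, which includes the case $f=g$. Then $wx\in H^2$ and $\langle wx\rangle=e_1$, so
$$
Q\le A. \tag{5}
$$

Otherwise, the lowest term of $r$ is $cz^{-h}$ with $h\ge0$ and $|c|\ge\eta$. The function $u'=wz^hx$ belongs to $H^2$ and has cost at most $A$. The second coordinate of $\langle u'\rangle$ is $c$. Apply (2) to $u'$ and to the minimizer $u$ with mean $e_1$. By (4), this gives $\eta^2\varepsilon^2\le QA$, and hence
$$
Q\ge\frac{\eta^2\varepsilon^2}{A}\overset{(b)}{=}\frac{\varepsilon^{-4\gamma}}{625}\,A, \tag{6}
$$
where (b) uses $\eta=\varepsilon^{1/\theta}$ and the definition of $\gamma$.

Since $\varepsilon^{-2\gamma}>10^4$, any estimate $\widehat Q$ with
$$
Q/4\le\widehat Q\le4\varepsilon^{-2\gamma}Q \tag{7}
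$$
distinguishes (5) from (6). Namely, all frequencies of $f-g$ exceed $m$ if and only if $\widehat Q\le4\varepsilon^{-2\gamma}A$. We call this decision $\mathrm{TEST}(g,m)$.

*Step 3: Recovery from the test.* Start with $g=0$ and repeat the following.

- If $\mathrm{TEST}(g,F)$ accepts, output $g$.
- Otherwise, find by binary search the least $\xi\in[-F,F]$ for which $\mathrm{TEST}(g,\xi)$ rejects.
- Among the grid values $a$ with $|a|\le1$, find the one for which $\mathrm{TEST}(g+az^\xi,\xi)$ accepts. Add $az^\xi$ to $g$.

If the tests are correct, then $\xi$ is the lowest frequency of $f-g$, and only $a=a_\xi$ is accepted. Thus $g$ always consists of the lowest terms of $f$, and every tested polynomial meets the conditions of Step 2.

The procedure outputs $f$ after $O(\eta^{-2}(\log F+\eta^{-2}))$ tests, and we stop it if it exceeds this number. Majority voting reduces the error probability of each test at logarithmic cost. It therefore suffices to achieve (7) within each of the three time bounds, with probability $0.9$ in the randomized and quantum cases.

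*Step 4: Approximating $G$ in logarithmically many iterations.* Let $\mathcal D$ be the closed convex set of $2\times2$ matrices $C$ with $C+C^*\succeq I$. Every $C\in\mathcal D$ is invertible, with $\|C^{-1}\|_{\rm op}\le2$. Writing $C^{-*}=(C^{-1})^*$, define
$$
\Gamma(C)=C^{-*}(C+C^*-I)C^{-1}=I-(I-C^{-1})^*(I-C^{-1}).
$$
The two expressions show that $0\preceq\Gamma(C)\preceq I$ and $\|I-C^{-1}\|_{\rm op}\le1$. Inversion is $4$-Lipschitz on $\mathcal D$ in the Frobenius norm, so
$$
\|\Gamma(C)-\Gamma(C')\|_{\rm F}\le8\|C-C'\|_{\rm F}\qquad(C,C'\in\mathcal D). \tag{8}
$$

Let $\mathcal K$ be the Fourier multiplier equal to $1$ at positive frequencies, $1/2$ at zero, and $0$ at negative frequencies. Starting from $M_0=M$, we use Wilson's iteration [12] in the form
$$
C_j=I+\mathcal K(M_j-I),\qquad M_{j+1}=\Gamma(C_j)=C_j^{-*}M_jC_j^{-1}. \tag{9}
$$
Here $C_j+C_j^*=I+M_j$. By induction, $C_j\in\mathcal D$ and $0\preceq M_j\preceq I$ almost everywhere. Set
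$$
\Lambda=2\log(1/\varepsilon),\qquad J=\lceil4\Lambda/\gamma^{10}\rceil,
$$
$$
B_j=\langle C_j\rangle=\tfrac12\big(I+\langle M_j\rangle\big),\qquad \Psi=B_{J-1}\cdots B_0 .
$$
We claim that
$$
G\preceq\Psi^*\Psi\preceq\varepsilon^{-2\gamma}G. \tag{10}
$$

The function $C_j$ is analytic and square integrable. Its values in the disc are averages of boundary values, so they also lie in $\mathcal D$. Hence $C_j^{-1}$ is bounded and analytic. For $v\in\mathbb C^2$, the function $u=C_0^{-1}\cdots C_{J-1}^{-1}\Psi v$ has mean $v$ and satisfies
$$
u^*Mu=(\Psi v)^*M_J(\Psi v)\le|\Psi v|^2 .
$$
By (1), this proves the first inequality in (10).

For the second, define
$$
\varphi_j=-\log\det M_j\ge0,\quad \Phi_j=\langle\varphi_j\rangle,\quad \nu_j=1+\|\varphi_j\|_2,\quad d_j=\langle\operatorname{tr}(I-M_j)\rangle .
$$
By (4), $\Phi_0\le\Lambda$ and $\nu_0\le2\Lambda$. By (9), $\varphi_{j+1}=\varphi_j+2\log|\det C_j|$. Jensen's inequality, applied to $\det C_j$ and to its reciprocal, gives $\langle\log|\det C_j|\rangle=\log\det B_j$. Since $\log\det B_j\le\operatorname{tr}(B_j-I)$,
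$$
\Phi_{j+1}=\Phi_j+2\log\det B_j\le\Phi_j-d_j. \tag{11}
$$

We need a lower bound on $d_j$, which amounts to showing that $\varphi_j$ does not concentrate on a small set. We have $\log|\det C_j|\le2\|C_j-I\|_{\rm F}$ and
$$
\langle\|C_j-I\|_{\rm F}^2\rangle\le\langle\|M_j-I\|_{\rm F}^2\rangle\le d_j .
$$
Together with $\varphi_{j+1}\ge0$, these give
$$
\nu_{j+1}\le\nu_j+4\sqrt{d_j}. \tag{12}
$$
Moreover,
$$
\Phi_j\overset{(c)}{\le}\big\langle(1+\varphi_j)(1-e^{-\varphi_j})\big\rangle\overset{(d)}{\le}\nu_j\sqrt{d_j}, \tag{13}
$$
where (c) uses $e^\varphi\ge1+\varphi$, and (d) uses the Cauchy–Schwarz inequality with $(1-\det M_j)^2\le1-\det M_j\le\operatorname{tr}(I-M_j)$.

Suppose that $\Phi_J>\gamma\Lambda$. Then $\Phi_j>\gamma\Lambda$ for all $j\le J$, and (11)–(13) imply
$$
\nu_{j+1}\le\nu_j\Big(1+\frac{4d_j}{\Phi_j}\Big),\qquad \Phi_{j+1}\le\Phi_j\Big(1-\frac{d_j}{\Phi_j}\Big).
$$
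Thus $\nu_j\Phi_j^4$ is nonincreasing, and so $\nu_j\le2\Lambda\gamma^{-4}$. Now (13) gives $d_j\ge\gamma^{10}/4$, and (11) gives $\Phi_J\le\Lambda-J\gamma^{10}/4\le0$. This contradiction shows that $\Phi_J\le\gamma\Lambda$.

By (11) and (3),
$$
\det(\Psi^*\Psi)=e^{\Phi_J-\Phi_0}\le\varepsilon^{-2\gamma}\det G .
$$
The two eigenvalues of $G^{-1/2}\Psi^*\Psi G^{-1/2}$ are at least $1$, and their product is at most $\varepsilon^{-2\gamma}$. This proves (10).

*Step 5: Evaluating the iteration by sampling.* For a matrix function $X$, or a randomized procedure returning a matrix $X(t)$ on input $t$, write
$$
\|X\|^2=\int_0^1\mathbf E\|X(t)\|_{\rm F}^2\,dt .
$$
Put $q_*=\lceil\log_2(40J/\varepsilon)\rceil$ and $q_0=q_*+5J$.

We first replace $\mathcal K$ by convolution with an integrable kernel. The map $M_j\mapsto M_{j+1}$ commutes with translations, and it is $8$-Lipschitz in $\|\cdot\|$ by (8). Hence (4) gives
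$$
\|M_j(\cdot+s)-M_j\|\le8^j\sqrt2\,N|s|/\gamma .
$$
Divide by $|s|$ and let $s\to0$. Parseval's identity and Fatou's lemma show that the Fourier coefficients $M_{j,\xi}$ satisfy $\sum_\xi\xi^2\|M_{j,\xi}\|_{\rm F}^2\le(8^jN/\gamma)^2$.

Define $\lambda<1$ by $(1-\lambda)8^JN/\gamma=2^{-q_0}$, and let $\mathcal K_\lambda$ be convolution with
$$
\kappa(s)=\frac12+\sum_{\xi\ge1}\lambda^\xi e^{2\pi i\xi s}=\frac{1+\lambda e^{2\pi is}}{2(1-\lambda e^{2\pi is})}.
$$
This operator is a contraction in $\|\cdot\|$. Since $1-\lambda^\xi\le(1-\lambda)\xi$,
$$
\|(\mathcal K-\mathcal K_\lambda)(M_j-I)\|\le2^{-q_0}\qquad(j\le J). \tag{14}
$$
Let $\omega$ be the probability density on $[-1/2,1/2]$ proportional to $1/(1-\lambda+|s|)$. It can be sampled by inverting its distribution function. Also $|\kappa|\le\ell\omega$, where $\ell=O(\log\frac1{1-\lambda})=O(J+\log N)$.

We now construct procedures $X_{j,q}$, for $0\le j\le J$ and integers $0\le q\le q_0-5j$, such that
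$$
0\preceq X_{j,q}(t)\preceq I,\qquad \|X_{j,q}-M_j\|\le2^{-q},\qquad \operatorname{cost}(X_{j,q})\le K^j4^q. \tag{15}
$$
Here $K=O(\ell^2q_0^2)$, and the unit of cost is the time of one evaluation of $M$.

For $j=0$, evaluate $M$ exactly. Given the procedures at level $j$, construct $X_{j+1,q}$ as follows. Put
$$
b=q+5,\qquad X_{j,-1}=I,\qquad \Delta_l=X_{j,l}-X_{j,l-1}\quad(0\le l\le b).
$$
Then $\|\Delta_l\|\le3\cdot2^{-l}$. Let $n_l=\lceil9\ell^2(q_0+1)\rceil\,4^{b-l}$. On input $t$, compute
$$
\widetilde C(t)=I+\sum_{l=0}^{b}\frac1{n_l}\sum_{a=1}^{n_l}\frac{\kappa(s_{l,a})}{\omega(s_{l,a})}\,\Delta_l(t-s_{l,a}),
$$
where the $s_{l,a}$ are independent draws from $\omega$ and every recursive call uses fresh randomness.

The expectation telescopes to $I+\mathcal K_\lambda(\mathbf EX_{j,b}-I)$. By (14) and (15), it is within $2\cdot2^{-b}$ of $C_j$. By independence and translation invariance of the integral over $t$,
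$$
\|\widetilde C-\mathbf E\widetilde C\|^2\le\sum_{l=0}^b\frac{9\ell^24^{-l}}{n_l}\le4^{-b}.
$$
Thus $\|\widetilde C-C_j\|\le3\cdot2^{-b}$.

Project $\widetilde C(t)$ onto $\mathcal D$ in the Frobenius norm, by raising the eigenvalues of its Hermitian part to at least $1/2$. This does not increase the distance to $C_j(t)$. Apply $\Gamma$ and call the result $X_{j+1,q}(t)$. By (8), its error is at most $24\cdot2^{-b}\le2^{-q}$. Its cost is
$$
O\Big(\sum_{l=0}^bn_lK^j4^l\Big)=O(\ell^2q_0^2)\,K^j4^q,
$$
with a constant independent of $j$ and $K$. This establishes (15).

For each $j<J$, let $\widehat B_j$ be the average of $(I+X_{j,q_*}(t))/2$ over $4^{q_*}$ independent uniform points $t$. Then $\|\widehat B_j\|_{\rm op}\le1$ and $\mathbf E\|\widehat B_j-B_j\|_{\rm F}\le2\cdot2^{-q_*}$. The product $\widehat\Psi=\widehat B_{J-1}\cdots\widehat B_0$ therefore satisfies
$$
\mathbf E\|\widehat\Psi-\Psi\|_{\rm op}\le2J2^{-q_*}\le\varepsilon/20 .
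$$
With probability at least $0.9$, this error is at most $\varepsilon/2$. Since $|\Psi e_1|^2\ge Q\ge\varepsilon^2$, it then follows from (10) that $\widehat Q=|\widehat\Psi e_1|^2$ satisfies (7).

We have $J,q_0=O(\log(1/\eta))$ and $N\ge1/\eta$. The total cost is thus
$$
O\big(J\,16^{q_*}K^J\big)=(\log N)^{O(\log(1/\eta))}=(1/\eta)^{O(\log\log N)},
$$
which proves the first assertion.

*Step 6: The deterministic and quantum estimates.* By (1),
$$
G^{-1}=\sum_{n\ge0}\iota^*\big(P(I-M)\big)^n\iota .
$$
The $n$th term has norm at most $(1-\varepsilon^2)^n$. Keeping the first $D=\lceil\varepsilon^{-2}\log(8/\varepsilon^2)\rceil$ terms therefore incurs an error of at most $1/8$.

By (4), there is a Fejér mean $M'$ of $M$, of degree $d=N^{O(1)}$, with $0\preceq M'\preceq I$ and $\sup_t\|M-M'\|_{\rm op}\le1/(8D^2)$. Let $L$ be the least power of two exceeding $2Dd$. Consider $\mathbb C^2$-valued functions on the grid $\{0,1/L,\dots,(L-1)/L\}$ with the uniform probability measure. Let $\Pi$ project onto the frequencies $0,\dots,L/2-1$, and define on this grid
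$$
S=\sum_{n<D}\iota^*\big(\Pi(I-M)\big)^n\iota . \tag{16}
$$

With $M'$ in place of $M$, the terms on the grid equal those on the circle. Indeed, all frequencies that arise lie in $[-d,Dd]$, so there is no aliasing. Replacing $M'$ by $M$ changes the $n$th term by at most $n/(8D^2)$ in either setting. Hence $\|S-G^{-1}\|_{\rm op}\le1/4$.

Let $\widehat S$ be any Hermitian matrix within $1/4$ of $S$. Since $G^{-1}\succeq I$, we have $\frac12G^{-1}\preceq\widehat S\preceq\frac32G^{-1}$. Thus $\widehat Q=e_1^*\widehat S^{-1}e_1$ satisfies (7). Computing (16) directly takes time $N^{O(1)}$, which proves the second assertion.

For the third, $\iota v$ is the tensor product of $v$ with the uniform superposition over the grid. Multiplication by the contraction $I-M(t)$ is a block of a unitary acting on one extra qubit. This unitary is implemented by computing $M(t)$ from the table, applying a controlled $4\times4$ unitary dilation, and uncomputing. The projection $\Pi$ is also a block of a unitary: apply the quantum Fourier transform, copy the leading bit to an extra qubit, and transform back.

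With fresh extra qubits for each factor, the product of these unitaries has $(\Pi(I-M))^n$ as a block [13]. The Hadamard test estimates every entry of every term in (16) to within $1/(16D)$, with overall probability $0.9$, using $\mathrm{poly}(D)$ repetitions. Gates of accuracy $1/\mathrm{poly}(D)$ suffice. The Hermitian part of the estimated sum is an admissible $\widehat S$, and the time is $(\eta^{-1}\log N)^{O(1)}$. $\blacksquare$

Two other forms of the result follow.

*Corollary 1*: Let $f$ have at most $k$ terms, with Gaussian integer coefficients of modulus at most $H$. Put $R=\max(H\sqrt k,1/\eta_0)$ and $N=\lceil80FR^{1+\theta}\rceil$. Suppose that all but $\rho N$ table entries have error at most $R^{1-\theta}$. Then $f$ can be recovered in randomized time $R^{O(\log\log(FR))}$, in deterministic time $\mathrm{poly}(F,R)$, and in quantum time $\mathrm{poly}(R,\log F)$.

*Proof*: Apply Theorem 1 to $f/R$ with $\eta=1/R$. $\blacksquare$

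*Corollary 2*: Let Assumption 1 hold with $\eta$ sufficiently small. Suppose that an oracle returns $y(t)$ for any $t\in[0,1)$, and that $|y-f|\le\eta^\theta$ outside an arbitrary fixed set of measure at most $\rho$. Then $f$ can be recovered with probability at least $0.8$ in time
$$
\min\big\{(1/\eta)^{O(\log\log(F/\eta))},\ (F/\eta)^{O(1)}\big\}.
$$

*Proof*: Choose $\rho'\in(\rho,1/2)$ with $\theta>1/(1-2\rho')$, and take the least admissible $N$. Draw each $t_n$ independently and uniformly from its cell when it is first needed, and store it. By Hoeffding's inequality, the full table has at most $\rho'N$ outliers except with probability $e^{-2(\rho'-\rho)^2N}$. Apply Theorem 1 with $\rho'$. $\blacksquare$

**Remark 2**: Both robustness thresholds are sharp. At $\rho=1/2$, half of the table can be taken from each of two different signals. For $\rho<1/2$, Example 2 below shows that recovery is impossible when $\theta<1/(1-2\rho)$, whatever the running time.

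**Remark 3**: The randomized time is polylogarithmic in $F$ for fixed $\eta$, and it is always quasi-polynomial in $1/\eta$ and $\log F$. We have not obtained a classical bound that is polynomial in both. Our bound on the number of queries is the same as that on the running time, so the improvement over [10] is in computation and not in sample size. The constants in the exponents are large and have not been optimized.

**Remark 4**: Several ingredients have earlier origins. The two coordinates of $u$ play the roles of the error locator and the numerator in Welch–Berlekamp decoding [14], of which a noise-tolerant version for dense real polynomials appears in [15]. The matrix $G$ and inequality (3) belong to multivariate prediction theory [16]. The use of granularity and complex analysis to rule out signals that are small on a large set is due to [10]. Charging every outlier the maximum of a bounded loss, against a majority of inliers with bounded noise, is the argument used in [17] for scalar correntropy estimation. Step 5 uses multilevel Monte Carlo [18], applied to nested expectations as in [19]. The contributions here are the test (5)–(6), the iteration bound (10), and the evaluation of the iteration from few queries.

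## IV. ILLUSTRATIVE EXAMPLES

### A. EXAMPLE 1

We first show that LAD fitting fails at every fixed $\rho>0$, even with known frequencies and no inlier noise. In the oracle model of Corollary 2, take a positive integer $n$ and let
$$
f=k^{-1/2}\sum_{j=0}^{k-1}z^{jn},\qquad \eta=k^{-1/2}.
$$
If $\delta(t)$ is the distance from $nt$ to the nearest integer, then $|f(t)|\le k^{-1/2}/(2\delta(t))$. Let the adversary return $y=0$ on the set $\{\delta\le\rho/2\}$, which has measure $\rho$, and $y=f$ elsewhere. Then
$$
\|y\|_1\le k^{-1/2}\log(1/\rho).
$$
The standard estimate for the Dirichlet kernel gives $\|f\|_1\ge ck^{-1/2}\log k$ for an absolute constant $c>0$. For large $k$ we thus have $\|y-f\|_1=\|f\|_1-\|y\|_1>\|y\|_1$, so LAD prefers the zero signal to the true one.

Corollary 2 recovers $f$ without knowing its frequencies, in time $k^{O(\log\log(kn))}$, even if noise of size $k^{-\theta/2}$ is added.

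### B. EXAMPLE 2

We now show that the noise exponent cannot be improved. Fix $0<\rho<1/2$ and $0<\theta<1/(1-2\rho)$, and put $\varepsilon=\eta^\theta$. We construct a nonzero granular signal that is at most $\varepsilon$ on a long arc. The construction follows the classical lattice method for small integer polynomials [20].

Choose $1-2\rho<\alpha<\beta<\min(1,1/\theta)$, and choose $\sigma\in(0,1)$ with $\beta+2\sigma<1/\theta$. Let $\mathcal A$ be an arc of measure $\alpha$. Since $\beta>\alpha$, there is a trigonometric polynomial $\chi\ge0$ with $\chi\ge1$ on $\mathcal A$ and $\langle\chi\rangle=\beta$.

Let $h$ be the polynomial in $z$ with zero constant term and $\operatorname{Re}h=\beta-\chi$ on the circle. A sufficiently long Taylor polynomial $q$ of $e^h$ has constant term $1$ and satisfies $|q|\le e^{\beta+\sigma-\chi}$ there. Hence $p=q^{\lceil\log(1/\varepsilon)\rceil}$ has constant term $1$, has degree at most some positive integer $d=O(\log(1/\eta))$, and satisfies
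$$
|p|\le e^2\varepsilon^{-\beta-\sigma}\ \text{ everywhere},\qquad |p|\le e^2\varepsilon^{1-\beta-\sigma}\ \text{ on }\mathcal A .
$$

Put $n=\lceil d/\sigma\rceil$ and consider the polynomials
$$
U=\sum_{j=0}^{n-1}c_jz^jp+\sum_{j=n}^{n+d-1}c_jz^j .
$$
Require the real and imaginary parts of $c_j$ to have modulus at most $\varepsilon^{-d/n}$ for $j<n$, and at most $\varepsilon$ for $j\ge n$. The map from $(c_j)$ to the coefficients of $U$ is triangular with unit diagonal. These polynomials therefore form a compact, symmetric, convex body of volume $4^{n+d}$ in $\mathbb R^{2(n+d)}$. By Minkowski's theorem, the body contains a nonzero $U$ with Gaussian integer coefficients.

The signal $f=\eta U$ satisfies $|f|\le\tau$ everywhere and $|f|\le\tau\varepsilon$ on $\mathcal A$, where
$$
\tau=O\big(n\,\varepsilon^{1/\theta-\beta-2\sigma}\big)\longrightarrow0\qquad(\eta\to0).
$$
For small $\eta$, it thus obeys Assumption 1 with bandwidth $O(\log(1/\eta))$, and $|f|\le\varepsilon$ on $\mathcal A$.

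For large $N$, at most $(1-\alpha)N+2\le2\lfloor\rho N\rfloor$ sample points lie outside $\mathcal A$. Report the value of $f$ at half of these points, and report zero everywhere else. This table has at most $\rho N$ outliers with respect to $f$, and also with respect to the zero signal. No algorithm can recover both.

## V. CONCLUSION

We have shown that granular Fourier-sparse signals with arbitrary spectra can be recovered without exhaustive search under any fixed fraction $\rho<1/2$ of adversarial outliers. The inlier noise may be as large as $\eta^\theta$ for any $\theta>1/(1-2\rho)$, and this threshold is sharp. Recovery takes time polynomial in $1/\eta$ and $\log F$ with quantum queries, and time $(1/\eta)^{O(\log\log(F/\eta))}$ with classical queries. Whether the iterated logarithm can be removed from the classical exponent remains open.
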